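# Large-Step Interior Point Algorithms of Every Fixed Order Can Need $n^{\Omega(\tau)}$ Iterations in Neighborhoods of Radius $n^\tau$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao's large-step algorithms of order $\nu$ for monotone linear complementarity problems use a neighborhood of radius $\beta n^\tau$. Their iteration bounds are polynomials whose degree is linear in $\tau$. Zhao conjectured that as $\tau\to\infty$ they behave like the simplex method, whose worst case is exponential.

We prove that the linear growth of the degree is unavoidable for every fixed order. For $\tau>1/2$ we construct problems with real data and admissible starting points on which the algorithm with a constant safeguard needs $n^{\tau(\nu+1)/\nu-\epsilon}$ iterations to halve the gap if $\nu$ is odd. This matches the exponent of Zhao's upper bound. For even $\nu$ we obtain $n^{\tau\nu/(\nu+1)-\epsilon}$, and without the safeguard we obtain half of these exponents. The bounds hold for all admissible step lengths. For a radius $\exp(\Theta(\sqrt n))$ they become $\exp(\Omega(\sqrt n))$. For odd $\nu$, the safeguarded algorithm with exact line search can need $n^{(\tau-1/2)(\nu+1)/\nu-\epsilon}$ iterations even when it starts on the central trajectory.

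**Key Words:** Interior point algorithm, High-order power series, Large-step, Lower bound, Linear complementarity problem.

**Abbreviated Title:** Lower bounds for large-step algorithms.

**AMS subject classifications:** 90C33, 90C51, 90C60.

## 1. Introduction

The iteration bounds of large-step interior point algorithms deteriorate as the neighborhood of the central trajectory grows. Truncated power series, analysed by Monteiro, Adler and Resende [12], were used by Hung and Ye [6] and by Zhao [18] to reduce this loss. For the usual wide neighborhoods, other search directions and corrector steps remove it almost or completely, cf. [1], [13] and [14]. This paper studies what happens to the power series algorithms when the neighborhood is made larger still.

For an interior point $z=(x,s)\in\mathbb R^{2n}$ and a parameter $\mu>0$, let

$$\delta(z,\mu)=\|(xs/\mu)^{1/2}-(xs/\mu)^{-1/2}\|_2,\qquad \zeta(z,\mu)=\|(xs/\mu)^{-1/2}\|_\infty .$$

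The distance $\delta$ is due to Jansen et al. [7]. An iteration of Zhao's algorithms minimizes $\delta$ along a power series of order $\nu$ and then lowers $\mu$ until $\delta$ equals the *radius* $R=\beta n^\tau$. His second algorithm adds the *safeguard* $\zeta\le\zeta_*$ to the line search. For $\tau\ge1/2$, and up to logarithmic factors, Theorems 6.3 and 6.5 of [18] give the iteration bounds

$$O(n^{2\tau})\ \text{ without safeguard},\qquad O(n^{\tau(\nu+1)/\nu})\ \text{ for constant }\zeta_*\ge5. \tag{1.1}$$

Zhao noted that the degree of his bounds grows linearly with $\tau$. He conjectured that as $\tau\to\infty$ a large-step algorithm behaves like the simplex method, with its exponential worst case [18, Remark (i) after Theorem 4.6].

We prove a quantitative form of this conjecture. Put

$$\gamma_\nu=\frac{\nu+1}{\nu}\quad(\nu\text{ odd}),\qquad \gamma_\nu=\frac{\nu}{\nu+1}\quad(\nu\text{ even}).$$

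Fix $\nu$, $\tau>1/2$ and $\epsilon>0$. For all large $n$ we construct a monotone problem and an admissible starting point from which halving the gap takes more than

$$n^{\tau\gamma_\nu/2-\epsilon}\ \text{ iterations without safeguard},\qquad n^{\tau\gamma_\nu-\epsilon}\ \text{ for constant }\zeta_*. \tag{1.2}$$

This holds for all step lengths that do not increase $\delta$ and that respect the safeguard, if there is one. Thus the worst case of both algorithms is $n^{\Theta(\tau)}$, and the second exponent in (1.1) is exact for every odd order.

The essential part of the problem has only $O(\ln^2R)$ variables. A radius $\exp(\Theta(\sqrt n))$ therefore forces $\exp(\Omega(\sqrt n))$ iterations.

The starting points in (1.2) lie on the boundary of the neighborhood. For odd $\nu$ and constant $\zeta_*$ we also show that exact line search can move from the central trajectory to such a point in one step. The resulting lower bound is $n^{(\tau-1/2)\gamma_\nu-\epsilon}$.

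The closest earlier results are the following.

- Megiddo and Shub [9] showed that continuous interior trajectories started near the boundary can pass near all vertices of the Klee–Minty cube [8].
- Deza, Nematollahi and Terlaky [4] obtained this behavior for the central trajectory by repeating constraints. Their lower bound is slightly less than $\sqrt n$.
- Todd and Ye [16], building on an example of Powell [15], proved a lower bound of order $n^{1/3}$ for long-step primal-dual algorithms.
- Allamigeon et al. [2] proved an exponential lower bound over a doubly exponential range of the gap. See [3] for algorithms that nearly match bounds of this kind.

Our bounds concern a single halving of the gap. A long trajectory alone does not imply them, because the truncation errors of a high-order step may carry the iterates to an easier trajectory. The main task is to exclude this.

We build a trajectory on which groups of variables rotate like the wheels of a gear train. Each wheel is lighter and faster than the preceding one, much as the constraints are weighted in [4]. A truncated power series does not preserve the amplitude of a rotation, a fact familiar from Runge–Kutta methods [5]. We arrange that this error lowers the average complementarity product of the lightest wheel. The algorithm cannot let that average fall, so its errors stay small and it remains near the long trajectory.

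Section 2 fixes the notation and Section 3 describes the gear train. Section 4 bounds the progress of an algorithm near it, and Section 5 realizes it by a monotone problem. Section 6 treats centered starting points. The results are summed up in Section 7.

## 2. Notations

Products, quotients and powers of vectors are componentwise. We write $e=(1,\dots,1)^T$, and $\langle a\rangle$ is the sum of the components of $a$. The imaginary unit is $\mathrm i$, and $T_\nu[\cdot]$ is the Taylor polynomial of degree $\nu$ at $\alpha=0$.

The problem is to find $z=(x,s)$ with

$$s=Mx+b,\qquad \langle xs\rangle=0,\qquad x,s\ge0. \tag{LCP}$$

It is *monotone* if $\langle x(Mx)\rangle\ge0$ for all $x$. A point $z>0$ with $s=Mx+b$ is *strictly feasible*, and $\langle xs\rangle$ is its *gap*. A *pair* is a component of $x$ together with the same component of $s$.

At a strictly feasible point $z_0$, the coefficients $z_j=(x_j,s_j)$ are determined uniquely by $s_j=Mx_j$ for $j\ge1$ and by the identity of power series

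$$\Big(\sum_{j\ge0}x_j\alpha^j\Big)\Big(\sum_{j\ge0}s_j\alpha^j\Big)=(1-\alpha)x_0s_0+\alpha\mu e. \tag{2.1}$$

**Definition 2.1:** A *run* of order $\nu$, radius $R$ and safeguard $\zeta_*\in[1,\infty]$ is a sequence of strictly feasible points $z^{[k]}$ and parameters $\mu_0\ge\mu_1\ge\dots>0$ with the following properties. First, $z^{[k+1]}=\sum_{j=0}^\nu z_j\alpha_k^j$ for some $\alpha_k\ge0$, where the $z_j$ are computed at $z^{[k]}$ and $\mu_k$. Second,

$$\delta(z^{[k+1]},\mu_k)\le\delta(z^{[k]},\mu_k)\le R,\qquad \zeta(z^{[k+1]},\mu_k)\le\zeta_*.$$

The start is *admissible* if $\delta(z^{[0]},\mu_0)\le R$, $\zeta(z^{[0]},\mu_0)\le\zeta_*$ and $n\mu_0<\langle x^{[0]}s^{[0]}\rangle$.

Algorithm 5.1 of [18] generates runs. So does Algorithm 3.1, taken with the radius $\beta n^\tau$ for which it is analysed there; it corresponds to $\zeta_*=\infty$. Exchanging the two variables of a pair does not affect any of these notions.

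We fix $\nu$ and a number $0<\epsilon'\le1/(10\nu+10)$. The positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $\nu$ and $\epsilon'$, and $R$ is assumed sufficiently large in terms of these. In Section 6 they may also depend on $\beta$, $\tau$ and $\zeta_*$. We denote by $\sigma$ the even number among $\nu+1$ and $\nu+2$.

## 3. The gear train

Let $p=\lceil18^{6/\epsilon'}\rceil$ and $\rho=1-1/p$. We use two *profiles*,

$$Y(\phi)=1+\rho^2-2\rho\cos\phi,\qquad X(\phi)=Y(\phi)+\frac{\cos p\phi}{9p^2}.$$

For $Z\in\{X,Y\}$, let $a_q$ and $\tilde a_q$ be the coefficients of $\exp(\mathrm iq\phi)$ in the Fourier series of $Z$ and $1/Z$. They are real and even in $q$. Put

$$A_Z=-2a_1\tilde a_1,\qquad B_Z=2a_p\tilde a_p.$$

In particular $B_Y=0$.

**Lemma 3.1:** *Both profiles are positive, and $0<A_Z\le162p^2B_X$ for $Z=X,Y$.*

**Proof:** Since $Y\ge p^{-2}$, we have $|X-Y|\le Y/9$. Hence $X>0$ and $|1/X-1/Y|\le1/(8Y)$. The Fourier coefficients of $1/Y$ are $\Lambda\rho^{|q|}$, where $\Lambda=1/(1-\rho^2)$. Those of $1/X$ therefore differ from them by at most $\Lambda/8$.

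Now $a_1=-\rho$ gives $0<A_Z\le9\Lambda/4$. For $X$ we have $a_p=1/(18p^2)$, and $\rho^p\ge1/4$ gives $B_X\ge\Lambda/(72p^2)$. #

The effect of truncation will be described by the functions

$$\psi(\vartheta)=\Big|\sum_{j=0}^\nu\frac{(\mathrm i\vartheta)^j}{j!}\Big|^2-1,\qquad D_Z(\vartheta)=\sum_qa_q\tilde a_q\psi(q\vartheta)=B_Z\psi(p\vartheta)-A_Z\psi(\vartheta).$$

**Lemma 3.2:** *For both profiles $D_Z(\vartheta)=O(\vartheta^\sigma)$ near zero. For one of them, denoted $Z_*$, we have $D_{Z_*}(\vartheta)\le-c\vartheta^\sigma$ near zero.*

**Proof:** We have

$$\exp(-\mathrm i\vartheta)\sum_{j=0}^\nu\frac{(\mathrm i\vartheta)^j}{j!}=1-\frac{(\mathrm i\vartheta)^{\nu+1}}{(\nu+1)!}+\frac{(\nu+1)(\mathrm i\vartheta)^{\nu+2}}{(\nu+2)!}+O(\vartheta^{\nu+3}).$$

Thus $\psi(\vartheta)=\psi_0\vartheta^\sigma+O(\vartheta^{\sigma+2})$. Here $\psi_0>0$ if $\nu\equiv1,2\pmod4$, and $\psi_0<0$ otherwise.

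In the first case take $Z_*=Y$. In the second case $\sigma\ge4$, and we take $Z_*=X$. The leading coefficient $\psi_0(B_Xp^\sigma-A_X)$ of $D_X$ is then negative by Lemma 3.1. #

We fix four constants in the following order.

1. Choose $c_0\in(0,1]$ such that $X$ and $Y$ have no zeros in the strip $|\operatorname{Im}\phi|\le2c_0$.

2. With $a_0,a_p$ the coefficients of $X$, choose $\bar\theta\ge1$ such that
$$a_p\sqrt{1+\psi(\lambda\theta)}>a_0+\frac{a_p(1+\theta)^\nu}{2^{\nu+1}\nu!}\qquad\text{for }\theta>\bar\theta,\ \lambda\in[\tfrac12,1]. \tag{3.1}$$

3. Choose an integer $g_0\ge1$ such that the inequality of Lemma 3.2 holds on $[0,\bar\theta p^{-g_0}]$.

4. Choose $H\ge1$ so large that, for some $c_*>0$,
$$D_{Z_*}(\lambda\theta p^{-g_0})+\frac1H\max_{0\le\vartheta\le\theta}|D_X(\vartheta)|\le-c_*\theta^\sigma\qquad\text{for }0\le\theta\le\bar\theta,\ \lambda\in[\tfrac12,1]. \tag{3.2}$$

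Let $m$ be the smallest odd integer with $m\ge20c_0^{-1}\ln R$. Since $\tilde a_q=O(\exp(-2c_0|q|))$, the terms with $|q|>m/2$ contribute $O(R^{-10})$ to $1/Z$ on the strip $|\operatorname{Im}\phi|\le c_0$.

A *wheel* of profile $Z$, frequency $f$ and weight $w$ consists of the $m$ pairs of functions

$$\bar x(\lambda)=\sqrt{w\lambda}\,Z(f\lambda+2\pi l/m),\qquad \bar s(\lambda)=\frac{\sqrt{w\lambda}}{Z(f\lambda+2\pi l/m)},\qquad l=1,\dots,m.$$

A *slow pair* of weight $w$ has the form

$$\bar x(\lambda)=\xi\sqrt w\,(\sqrt{\lambda+a}+\sqrt a),\qquad \bar s(\lambda)=\xi^{-1}\sqrt w\,(\sqrt{\lambda+a}-\sqrt a),$$

where $\xi>0$ and $0\le a=O(1)$. In both cases $\bar x\bar s=\lambda w$.

Let $\omega>0$, let $d>g_0$ be an integer, and put $V=p^d$. The *gear train* consists of the following wheels:

- for $g=0,\dots,d-1$, a wheel of profile $X$, frequency $p^g$ and weight $w_g=H\omega(18p)^{2(d-g)}$;
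- the *sentinel*, a wheel of profile $Z_*$, frequency $p^{d-g_0}$ and weight $\omega$.

Consider a gear train together with some slow pairs of weight at least $\omega$. We collect all these functions in a curve $\bar z(\lambda)$ and their weights in a vector $w$. Put

$$\|y\|_w=\|(w/\omega)^{1/2}y\|_2\ \ge\ \|y\|_\infty,\qquad \kappa=\langle\omega/w\rangle^{1/2}\ge1.$$

For $h>0$, let $\mathcal U$ be the set of complex numbers within distance $c_0/V$ of $[1-h,1]$.

**Definition 3.3:** Let

$$R^{-1}\le\omega\le1,\qquad R^{-2/3}\le\eta\le R^{-\epsilon'},\qquad \bar\theta/h\le V\le R^2.$$

A *trap* is a monotone (LCP) of dimension $n\le R^2$ which is the direct sum of a *core* and of *padding* pairs, and which has properties T1–T4 below. Each padding pair is subject to the single equation $s=1$. The core is indexed by the pairs of $\bar z$.

**T1:** There is a holomorphic curve $\hat z$ on $\mathcal U$, real for real $\lambda$, which satisfies the linear equations of the core and
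$$\|\hat x/\bar x-e\|_w+\|\hat s/\bar s-e\|_w\le\eta.$$

**T2:** We have $\kappa\le\min\{\eta\omega/h,R^{1/6}\}$, and the slow pairs have total weight at most $\omega V^4$.

**T3:** There is a strictly feasible point $z^{[0]}$, the *entrance*, with core part $\hat z(1)$, with padding products at least $1$, and with $\delta(z^{[0]},1)^2\ge(1-4\eta)R^2$.

**T4:** Either (a) $\omega=\zeta_*^{-2}$, or (b) $\omega=1/R$ and the sum of $\omega/w$ over the slow pairs is at most $\eta$.

These conditions imply $1/V\le h\le\eta\omega$.

## 4. Complexity in a trap

In this section, expressions that involve $w$ refer to the core. For the two lemmas, let $z$ be a strictly feasible point of a trap, let $\mu\in(0,1]$ and $\lambda\in[1-h,1]$, and suppose that

$$\|xs/w-\lambda e\|_w\le\sqrt\eta. \tag{4.1}$$

Let $z_j$ be given by (2.1) with $z_0=z$. Let $\bar z_j$ be the Taylor coefficients of $\alpha\mapsto\bar z(\lambda(1-\alpha))$.

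**Lemma 4.1:** *For $0\le j\le\nu$,*
$$\|(x_j-\bar x_j)/\bar x_0\|_w+\|(s_j-\bar s_j)/\bar s_0\|_w=O(\sqrt\eta\,V^j).$$

**Proof:** Let $\alpha$ be complex with $|\alpha|\le c/V$, and write $\hat z=\hat z(\lambda(1-\alpha))$. If $c$ is small, all components of $\hat x/\bar x_0$ and $\hat s/\bar s_0$ are within $1/8$ of $1$. We seek a complex vector $\Delta z$ with $\Delta s=M\Delta x$ and

$$(\hat x+\Delta x)(\hat s+\Delta s)=(1-\alpha)xs+\alpha\mu e.$$

Put $u=\Delta x/\bar x_0$ and $v=\Delta s/\bar s_0$. Since $\bar x_0\bar s_0=\lambda w$, the equation reads

$$u+v=\varrho-(\hat s/\bar s_0-e)u-(\hat x/\bar x_0-e)v-uv,\qquad \varrho=\frac{(1-\alpha)xs+\alpha\mu e-\hat x\hat s}{\lambda w}. \tag{4.2}$$

We have $\|e/w\|_w=\kappa/\omega\le\eta/h$ and $|\alpha|\le h$. With (4.1) and T1 this gives $\|\varrho\|_w\le C\sqrt\eta$.

Monotonicity, applied to the real and imaginary parts of $\Delta z$, gives

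$$\|u\|_w^2+\|v\|_w^2\le\|u+v\|_w^2.$$

The linear map $\Delta x\mapsto u+v$ is therefore bijective, and (4.2) is a fixed point equation for $u+v$. Its right side maps the ball of radius $2C\sqrt\eta$ into itself and has Lipschitz constant at most $1/2$ there. Iteration from zero yields a solution that is holomorphic in $\alpha$ and real for real $\alpha$.

At $\alpha=0$, the point $\hat z+\Delta z$ is strictly feasible for the core and has the same products as $z$. Two distinct positive points $z,z'$ with equal products satisfy $\langle(x-x')(s-s')\rangle<0$, which monotonicity excludes. So $\hat z+\Delta z$ starts at the core part of $z$, and its Taylor coefficients are those of (2.1). The lemma now follows from T1 and Cauchy's estimates. #

**Lemma 4.2:** *Suppose that $z^+=\sum_{j\le\nu}z_j\alpha^j$ is strictly feasible for some $\alpha\ge0$, and put $\theta=V\alpha$. Then $\theta\le\bar\theta$, and*
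$$x^+s^+=(1-\alpha)xs+\alpha\mu e+r,$$
*where $r$ vanishes on the padding and $\|r/w\|_w=O(\sqrt m\,\theta^{\nu+1})$. The average of $r/w$ over a wheel of profile $Z$ and frequency $f$ is*
$$\lambda D_Z(f\lambda\alpha)+O(\alpha+\sqrt\eta\,\theta^{\nu+1}). \tag{4.3}$$

**Proof:** For the $l$-th pair of a wheel, put $\phi_l=f\lambda+2\pi l/m$. Then

$$\bar x_j=\sqrt{w\lambda}\Big(Z^{(j)}(\phi_l)\frac{(-f\lambda)^j}{j!}+O(f^{j-1})\Big), \tag{4.4}$$

and the same formula holds for $\bar s_j$ with $1/Z$ in place of $Z$.

Consider wheel $d-1$, for which $pf=V$. By (4.4), Lemma 4.1 and $1/V\le\eta$, its $l$-th component of $x^+/\sqrt{w\lambda}$ is

$$\sum_qa_q\exp(\mathrm iq\phi_l)\sum_{j=0}^\nu\frac{(-\mathrm iqf\lambda\alpha)^j}{j!}+O\big(\sqrt\eta(1+\theta)^\nu\big).$$

These $m$ numbers are positive. Their $p$-th discrete Fourier coefficient is thus at most their average in modulus, which means

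$$a_p\sqrt{1+\psi(\lambda\theta)}\le a_0+O\big(\sqrt\eta(1+\theta)^\nu\big).$$

For large $R$, (3.1) forces $\theta\le\bar\theta$.

By (2.1), $r=\sum x_js_{j'}\alpha^{j+j'}$, where the sum is over $j,j'\le\nu$ with $j+j'>\nu$. On the padding $s_{j'}=0$ for $j'\ge1$, so $r=0$ there. Define $\bar r$ in the same way from the $\bar z_j$.

The components of $\bar x_j/\bar x_0$ and $\bar s_j/\bar s_0$ are $O(f^j)$, where we take $f=1$ for slow pairs. Hence $\bar r/w=O((f\alpha)^{\nu+1})$ componentwise, and Lemma 4.1 gives

$$\|(r-\bar r)/w\|_w=O(\sqrt\eta\,\theta^{\nu+1}). \tag{4.5}$$

Wheel $g$ contributes $O(\sqrt m\,(18/p)^{d-g}\theta^{\nu+1})$ to $\|\bar r/w\|_w$. The sentinel contributes $O(\sqrt m\,\theta^{\nu+1})$. By T2, the slow pairs contribute $O(V^2\alpha^{\nu+1})=O(\theta^{\nu+1})$. Summing these contributions proves the bound on $\|r/w\|_w$.

Finally, the average over $l$ of $Z^{(j)}(\phi_l)\,(1/Z)^{(j')}(\phi_l)$ is

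$$\sum_qa_q\tilde a_q(\mathrm iq)^j(-\mathrm iq)^{j'}+O(R^{-9}),$$

where the error comes from Fourier coefficients of $1/Z$ of index at least $m-p$ in modulus. Insert this and (4.4) into $\bar r$. The main terms sum to $\lambda D_Z(f\lambda\alpha)$, because $\psi(\vartheta)$ consists of the terms of degree greater than $\nu$ in the product of the truncated series of $\exp(\mathrm i\vartheta)$ and $\exp(-\mathrm i\vartheta)$. The other terms are $O(\alpha)$, since $f\alpha\le\bar\theta$ and $f\le R^2$. With (4.5) this proves (4.3). #

We can now show that a run cannot leave a trap quickly.

**Theorem 4.3:** *Consider a run that starts at the entrance of a trap with $\mu_0\le1$. Let $K$ be an integer such that*
$$K\le c\,(Vh)^{\frac{\sigma}{\sigma-1}}\eta^{-\frac1{\sigma-1}},\qquad\text{and also}\quad K\le c\,m^{-\sigma}\eta^{-\nu/2}\ \text{ if $\nu$ is even}, \tag{4.6}$$
*where $c$ is a sufficiently small constant. Then the gap of $z^{[k]}$ is at least $1-O(\eta)$ times the initial gap for all $k\le K$.*

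**Proof:** Write

$$w^{[k]}=x^{[k]}s^{[k]},\qquad \theta_k=V\alpha_k,\qquad \lambda_k=\prod_{j<k}(1-\alpha_j),\qquad \chi_k=\alpha_k/\omega+\sqrt\eta\,\theta_k^{\nu+1}.$$

Let $G_k$ and $P_k$ be the sums of $w^{[k]}$ and $1/w^{[k]}$ over all $n$ pairs. Then

$$\delta(z^{[k]},\mu)^2=G_k/\mu+\mu P_k-2n. \tag{4.7}$$

In particular $G_k\le3R^2$, and T1 gives $\langle w\rangle\le6R^2$.

We prove by induction that, for $k\le K$,

$$\sum_{j<k}\alpha_j\le h,\qquad \sum_{j<k}\theta_j^{\nu+1}\le\sqrt\eta/m. \tag{4.8}$$

Assume (4.8) for some $k$. Then $\sum_{j<k}\chi_j\le2\eta$, and $\lambda_j\in[1-h,1]$ for $j\le k$. Applying Lemma 4.2 to the steps in turn gives

$$\|w^{[j]}/w-\lambda_je\|_w\le2\eta+h\kappa/\omega+O(\sqrt{\eta/m})\le\sqrt\eta\qquad(j\le k).$$

So that lemma applies to all steps $j\le k$. In particular $\theta_k\le\bar\theta$ and $\alpha_k\le h$.

*The gap.* By the Cauchy–Schwarz inequality, the remainder of step $j$ satisfies

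$$\|r\|_1\le(\omega\langle w\rangle)^{1/2}\|r/w\|_w=O(R\sqrt{\omega m}\,\theta_j^{\nu+1}).$$

Since $m\le\omega\eta R^2$, it follows that

$$G_j-G_{j+1}\le\alpha_jG_j+\|r\|_1\le C\omega R^2\chi_j\qquad(j\le k). \tag{4.9}$$

Hence $G_j\ge G_0-C\eta R^2$ for $j\le k$.

*The parameter.* Let $P'\le n$ be the contribution of the padding to $P_0$. Padding products never exceed their initial values, so the padding contributes at least $P'$ to $P_j$ for $j\le k+1$. Also

$$P_0-P'\le2\kappa^2/\omega\le2\eta R^2.$$

By T3 and (4.7) we obtain $G_0-P'\ge R^2/2$ and

$$G_j/\mu_j+\mu_jP'\le G_0+P'+6\eta R^2.$$

Multiplying by $\mu_j$ and using the bound on $G_j$ gives $(1-\mu_j)(G_0-\mu_jP')\le C\eta R^2$. Therefore

$$\mu_j\ge1-C\eta,\qquad G_j\ge(1-C\eta)G_0\qquad(j\le k). \tag{4.10}$$

*A potential.* Put $y^{[j]}=w^{[j]}/(\lambda_jw)$. In case T4(a), let $\Phi_j$ be the average of $y^{[j]}-e$ over the sentinel. In case T4(b), add to this the average over each wheel $g$ multiplied by $\omega/w_g$.

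We have $\Phi_0=O(\eta)$ and

$$y^{[j+1]}-y^{[j]}=\frac{\alpha_j\mu_je+r}{\lambda_{j+1}w}.$$

Since $\sum_g\omega/w_g\le1/H$, (4.3) and (3.2) give

$$\Phi_{j+1}-\Phi_j\le-c_*\theta_j^\sigma+C\chi_j\qquad(j\le k). \tag{4.11}$$

We claim that the rules of a run imply

$$\Phi_{k+1}\ge-C\Big(\eta+\sum_{j\le k}\chi_j\Big). \tag{4.12}$$

In case (a), the safeguard gives $w^{[k+1]}\ge\mu_k\omega e$, so the claim follows from (4.10).

In case (b), we use that no step increases $\delta$. By (4.7),

$$P_{j+1}-P_j\le(G_j-G_{j+1})/\mu_j^2.$$

As $\omega R=1$, (4.9) and (4.10) yield $\omega(P_{k+1}-P_0)\le C\sum_{j\le k}\chi_j$. Let $S\le2m$ be the sum of $\omega/w$ over the gear train. The inequality $1/y\ge2-y$ for $y>0$ gives

$$\omega P_{k+1}\ge S-m\Phi_{k+1}+\omega P'.$$

On the other hand, T1 and T4(b) give $\omega P_0\le S+Cm\eta+\omega P'$. This proves (4.12).

*Closing the induction.* Let $\Theta=\sum_{j\le k}\theta_j^\sigma$. By (4.11) and (4.12),

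$$\Theta\le C\eta+C\sqrt\eta\,\theta_k^{\nu+1}.$$

Since $\theta_k\le\bar\theta$ and $\nu+1\ge\sigma/2$, we have $\theta_k^{\nu+1}=O(\sqrt\Theta)$. Hence $\Theta=O(\eta)$.

Let $k+1\le K$. Hölder's inequality and (4.6) give

$$\sum_{j\le k}\theta_j\le K^{1-1/\sigma}\Theta^{1/\sigma}\le Vh.$$

For odd $\nu$ we have $\sum_{j\le k}\theta_j^{\nu+1}=\Theta\le\sqrt\eta/m$. For even $\nu$, the second condition in (4.6) gives

$$\sum_{j\le k}\theta_j^{\nu+1}\le K^{1/\sigma}\Theta^{1-1/\sigma}\le\sqrt\eta/m.$$

Thus (4.8) holds for $k+1$. The theorem is (4.10) with $k=K$. #

## 5. Construction of traps

The following lemma lets us prescribe a curve first and find the matrix afterwards. It combines Minty's parametrization of monotone sets [10] with the reduction of horizontal problems to standard form, cf. [17].

**Lemma 5.1:** *Let $\mathcal F\subset\mathbb R^{2n}$ be an affine set all of whose directions satisfy $\langle\Delta x\Delta s\rangle\ge0$. After the variables of some pairs are exchanged, $\mathcal F$ is contained in the set $\{s=Mx+b\}$ of a monotone (LCP).*

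**Proof:** The directions satisfy $\|\Delta x-\Delta s\|_2\le\|\Delta x+\Delta s\|_2$. Hence $\Delta x-\Delta s=L(\Delta x+\Delta s)$ for a linear map $L$ of norm at most $1$, defined on a subspace. Extend $L$ by zero on the orthogonal complement. All solutions of

$$(I-L)\Delta x=(I+L)\Delta s$$

then satisfy $\langle\Delta x\Delta s\rangle\ge0$.

Expand $\det((I-L)+(I+L))\ne0$ by columns. This shows that some matrix, each column of which is the corresponding column of $I-L$ or of $I+L$, is nonsingular. We can therefore solve for one variable of each pair, and we call that variable $s$. #

**Lemma 5.2:** *Let $R^{-1}\le\omega\le1$ and $R^{3\epsilon'}\le Q\le R^2$. There are a gear train with*
$$(Q/\omega)^{1/2}R^{-\epsilon'}\le V\le R^2,$$
*a set of $O(1)$ slow pairs of weight at least $\omega V^2$, a monotone core of dimension $O(\ln^2R)$ indexed by all these pairs, and a curve $\hat z$, with the following properties.*

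*(i) If $1/V\le h\le R^{-\epsilon'}$, then T1 holds with $R^{-6}$ in place of $\eta$.*

*(ii) The smallest product of $\hat z(1)$ is $\omega$. Moreover $\langle w\rangle\le Q/4$ and $\kappa^2=O(m)$.*

**Proof:** Let $d$ be the largest integer with $\omega(18p)^{2d}\le QR^{-\epsilon'}$. Then $d=O(\ln R)$ and $p^{2d}\le R^3$. The choice of $p$ gives $18^d\le R^{\epsilon'/4}$, and the bounds on $V$ follow.

Let $J=\lceil10/\epsilon'\rceil$. Choose complex numbers $u_0,\dots,u_J$ such that

$$F_+(\lambda)=u_0+\sum_{l=1}^Ju_l\sqrt{\lambda+l}$$

agrees with $\sqrt\lambda\exp(\mathrm i\lambda)$ through order $J$ at $\lambda=1$. This is possible because the derivatives of orders $1,\dots,J$ of the square roots form a scaled Vandermonde matrix. Let $F_-$ have the conjugate coefficients. The slow pairs are those with $\xi=1$, $a=1,\dots,J$ and the common weight

$$w_c=mw_0\Big(1+A_X\sum_{l\ge1}|u_l|^2\Big).$$

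Then $\kappa^2=O(m)$ and $\langle w\rangle=O(mQR^{-\epsilon'})\le Q/4$.

We obtain $\hat z$ from $\bar z$ by three changes.

- In every wheel, delete the Fourier terms of $1/Z$ with $|q|>m/2$.
- In the terms $q=\pm1$ of wheel $0$, replace $\sqrt\lambda\exp(\pm\mathrm i\lambda)$ by $F_\pm(\lambda)$, both in $\bar x$ and in $\bar s$.
- Multiply the whole curve by a constant so that the smallest product at $\lambda=1$ equals $\omega$.

Each change has relative size $O(R^{-10})$ on $\mathcal U$. Since $\|e\|_w\le R^{3/2}$, the estimate in (i) follows.

It remains to apply Lemma 5.1 to the affine hull of $\{\hat z(\lambda):\frac12\le\lambda\le1\}$. The constant factor may be ignored here. A direction of this hull has the form $\sum_jt_j\hat z(\lambda_j)$ with real $t_j$ that sum to zero. For a function $F$ write $F^\flat=\sum_jt_jF(\lambda_j)$, and put

$$I_f=\big|(\sqrt\lambda\exp(\mathrm if\lambda))^\flat\big|^2.$$

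By discrete orthogonality, a wheel contributes

$$mw\sum_qa_q\tilde a_qI_{qf}\ \ge\ mw\,(B_ZI_{pf}-A_ZI_f)$$

to $\langle\Delta x\Delta s\rangle$. For wheel $0$, the quantity $I_1$ is replaced by $|F_+^\flat|^2$.

For $1\le g\le d-1$, wheel $g-1$ contributes at least

$$mw_{g-1}B_XI_{p^g}=324p^2B_X\,mw_gI_{p^g}$$

through its positive terms. By Lemma 3.1 this covers the negative term of wheel $g$, and also that of the sentinel if $g=d-g_0$. The slow pairs contribute

$$w_c\sum_{l=1}^J\big((\sqrt{\lambda+l})^\flat\big)^2\ \ge\ mw_0A_X|F_+^\flat|^2,$$

which covers the negative term of wheel $0$. Hence $\langle\Delta x\Delta s\rangle\ge0$, and Lemma 5.1 supplies the core. The curve $\hat z$ satisfies its equations on $\mathcal U$ by analytic continuation. #

**Theorem 5.3:** *For every $\nu\ge1$ and $\epsilon>0$ there are constants $C$ and $R_0$ with the following property. Let $R\ge R_0$, $\zeta_*\in[1,\infty]$ and $C\ln^2R\le n\le R^2$. Then there are a monotone (LCP) of dimension $n$ and an admissible start from which every run of order $\nu$, radius $R$ and safeguard $\zeta_*$ needs more than*
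$$\Big(\frac{R}{\min\{\zeta_*,\sqrt R\}}\Big)^{\gamma_\nu}R^{-\epsilon}$$
*iterations to halve the gap.*

**Proof:** Take $\epsilon'\le\epsilon/5$ and put

$$\omega=\max\{\zeta_*^{-2},R^{-1}\},\qquad U=R\sqrt\omega\in[\sqrt R,R].$$

Apply Lemma 5.2 with $Q=R^2$, so that $V\omega\ge UR^{-\epsilon'}$. The point $\hat z(1)$ contributes at most $R^2/3+O(mR)<R^2$ to $\delta(\cdot,1)^2$.

Add padding pairs up to dimension $n$. Give one of them the product, greater than $1$, for which $\delta(z^{[0]},1)=R$. Give the others the product $1$. With $\mu_0=1$ the start is admissible: we have $\zeta(z^{[0]},1)=\omega^{-1/2}\le\zeta_*$, and (4.7) gives $G_0\ge R^2+n-O(mR)>n$.

Set

$$\eta=R^{-\epsilon'}\ \ (\nu\text{ odd}),\qquad \eta=U^{-2/(\nu+1)}\ \ (\nu\text{ even}),\qquad h=\eta\omega/m.$$

Then $R^{-2/3}\le\eta\le R^{-\epsilon'}$ and $Vh\ge\eta UR^{-\epsilon'}/m\ge\bar\theta$. We have $\kappa\le m$. The slow pairs have total weight at most $R^2\le\omega V^4$, and the sum of $\omega/w$ over them is $O(V^{-2})\le\eta$. So the problem is a trap.

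The first bound in (4.6) is at least

$$c\,\eta\,(UR^{-\epsilon'}/m)^{\sigma/(\sigma-1)}\ \ge\ U^{\gamma_\nu}R^{-4\epsilon'}.$$

For even $\nu$, the second bound equals $cm^{-\sigma}U^{\gamma_\nu}$. Theorem 4.3 completes the proof. #

## 6. Starting on the central trajectory

We now enlarge the problem so that the first step from a perfectly centered point ends at the entrance of a trap. By *exact line search* we mean the rule of Algorithm 5.1 in [18]: the step length minimizes $\delta(\cdot,\mu_k)$ over the strictly feasible points of the arc that satisfy the safeguard.

**Theorem 6.1:** *Fix an odd $\nu$ and numbers $\tau>1/2$, $\beta>0$, $1\le\zeta_*<\infty$ and $\epsilon>0$. For all large $n$ there are a monotone (LCP) of dimension $n$ and an admissible start, with all products of $z^{[0]}$ equal, from which the algorithm with radius $R=\beta n^\tau$, safeguard $\zeta_*$ and exact line search needs more than*
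$$n^{(\tau-1/2)(\nu+1)/\nu-\epsilon}$$
*iterations to halve the gap.*

**Proof:** Let $\mu_0=1$ and define $W>1$ by $n(W+1/W-2)=R^2$. Then $W\ge R^2/n$. Put $\eta=R^{-\epsilon'}$, with $\epsilon'$ so small that $\eta^{-2\nu-11}\le\min\{n,W\}$ for large $n$. Set

$$\omega=\zeta_*^{-2},\qquad h=\eta^{\nu+4},\qquad N=\lceil\eta^{-3}\rceil,\qquad N'=\lceil\eta^{-2\nu-4}\rceil.$$

Apply Lemma 5.2 with $Q=W$. Let $n_0=O(\ln^2R)$ be the dimension of the resulting core, let $\mathcal F_0$ be the solution set of its linear equations, and let $z^*=\hat z(1)$.

*The first arc.* Let $\Pi(\alpha)=(1-\alpha)W+\alpha$. For each pair we prescribe polynomials $x(\alpha)$, $s(\alpha)$ of degree at most $\nu$ with $T_\nu[xs]=\Pi$. Every such polynomial is a unique affine function of the vector $t(\alpha)\in\mathbb R^\nu$ with components

$$t_j=(\alpha/\eta)^j-1,\qquad j=1,\dots,\nu.$$

This vector vanishes at $\alpha=\eta$. There are four kinds of pairs.

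(a) For a pair of the old core take $x=\xi(1-v\alpha)$ and $s=T_\nu[\Pi/x]$. Then

$$xs=\Pi(\alpha)-(vW-W+1)v^\nu\alpha^{\nu+1}. \tag{6.1}$$

At $\alpha=\eta$ this exceeds $W/2$ for $v=1$ and vanishes for $v=1/\eta$. So we can choose $v\in(1,1/\eta)$ and $\xi>0$ such that the pair reaches its value in $z^*$ at $\alpha=\eta$.

As polynomials in $\alpha/\eta$, the function $x$ has coefficients $O(\xi)$, and $s$ has positive coefficients $O(W/\xi)$. Write this part of the arc as $z^*+\sum_jt_j(x^j,s^j)$, and define the linear forms

$$\ell_j(\Delta z)=\langle x^j\Delta s\rangle+\langle s^j\Delta x\rangle.$$

On $\mathcal U$ the components of $\hat z/z^*$ are $O(1)$. Hence

$$\langle x^js^{j'}\rangle=O(n_0W),\qquad \ell_j(\hat z(\lambda)-z^*)=O(n_0W). \tag{6.2}$$

(b) For each $j=1,\dots,\nu$ take $N$ copies of the pair $x=2/W-t_j$, $s=T_\nu[\Pi/x]$. Expanding $1/x$ as a geometric series shows that $W/2\le s\le CW$ on $[0,\eta]$. The product is therefore at least $1$ on this interval and is $O(1)$ at $\alpha=\eta$. Write $s=s(\eta)+[Et]_j$, where the matrix $E$ has entries $O(W)$.

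(c) For each $l=1,\dots,\nu$ take $N'$ copies of the pair

$$x,\,s=T_\nu\big[\sqrt{\Pi+lW}\,\big]\pm\sqrt{lW}.$$

Both variables differ from their values at $\alpha=\eta$ by $[\Xi t]_l$. Here $\Xi$ is a scaled Vandermonde matrix with $\|\Xi^{-1}\|=O(\eta^{-\nu}W^{-1/2})$.

(d) The remaining pairs are padding, with $x=\Pi$ and $s=1$.

By the choice of $\epsilon'$, at most $\eta^2n$ pairs are of kinds (a)–(c).

*The problem.* For the pairs (a)–(c) define an affine set with parameters $z\in\mathcal F_0$ and $t,y\in\mathbb R^\nu$. Its part (a) is $z+\sum_jt_j(x^j,s^j)$. The pairs (b) of index $j$ are

$$x=2/W-t_j,\qquad s=s(\eta)+\big[Et-C_1W(t-\Xi^{-1}y)\big]_j+\ell_j(z-z^*)/N.$$

The pairs (c) of index $l$ are $(x(\eta)+y_l,\ s(\eta)+y_l)$.

Evaluate $\langle\Delta x\Delta s\rangle$ on a direction $(\Delta z,t,y)$ of this set. The terms $t_j\ell_j(\Delta z)$ from (a) and (b) cancel. By (6.2), the monotonicity of $\mathcal F_0$ and $n_0\le N$, what remains is at least

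$$(C_1/2-C)NW\|t\|_2^2+\big(N'-C_1NW\|\Xi^{-1}\|^2/2\big)\|y\|_2^2.$$

This is nonnegative if $C_1=2C$ and $R$ is large. Lemma 5.1 gives a new monotone core, to which we add the padding.

The prescribed arc corresponds to $z=z^*$, $t=t(\alpha)$ and $y=\Xi t(\alpha)$, so it satisfies the linear equations. At $\alpha=0$ it is positive and all its products equal $W$. We take this point as $z^{[0]}$. The start is admissible, and by (2.1) the prescribed arc is the one searched in the first iteration.

*The line search.* On $[0,\eta]$ all variables are positive and all products are at least $\omega$. Each padding pair contributes at most $-W/2$ to the derivative of $\delta^2$, and each other pair contributes $O(W/\eta)$. The derivative is thus at most

$$-nW/4+O(\eta nW)<0.$$

The products (6.1) decrease strictly for all $\alpha\ge0$, and one of them equals $\omega$ at $\alpha=\eta$. No larger step is allowed. Exact line search therefore selects $\alpha_0=\eta$.

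The padding alone shows that $\delta(z^{[1]},1)^2\ge(1-4\eta)R^2$ and that the gap of $z^{[1]}$ is at least $(1-2\eta)nW$.

*The trap.* Regard the pairs (b) and (c) as slow pairs that take their values in $z^{[1]}$ at $\lambda=1$. For (b) take $a=0$. For (c) take $\xi=1$ and $a=lW/w$, where $w$ is the product in $z^{[1]}$.

Extend $\hat z$ by taking $z=\hat z(\lambda)$, $t=0$, and the vector $y(\lambda)=O(h\sqrt W)$ for which the pairs (c) equal their slow pairs exactly. By (6.2), the pairs (b) then have relative error $O(\eta^{-\nu}h+n_0/N)$ on $\mathcal U$. Their weights are $O(1)$, so they add

$$O\big(\sqrt N(\eta^{-\nu}h+n_0/N)\big)\le\eta/2$$

to the left side of the inequality in T1. Hence T1 holds.

Next, $\kappa=O(\eta^{-3/2})$, and the slow pairs have total weight $O(N'W)\le\omega V^4$ because $V\ge\eta\sqrt W$. This gives T2. Also $Vh\ge\eta^{\nu+5}\sqrt W\ge\bar\theta$, and T4(a) holds. So $z^{[1]}$ is the entrance of a trap.

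By Theorem 4.3, the gap is not halved during the next $c(\eta^{\nu+5}\sqrt W)^{(\nu+1)/\nu}$ iterations. Since $W\ge\beta^2n^{2\tau-1}$, a sufficiently small $\epsilon'$ gives the theorem. #

## 7. Conclusion

Taking $R=\beta n^\tau$ in Theorem 5.3 gives the bounds (1.2).

**Theorem 7.1:** *Fix $\nu\ge1$, $\tau>1/2$, $\beta>0$, $\zeta_*\in[1,\infty]$ and $\epsilon>0$. For all large $n$ there are a monotone (LCP) of dimension $n$ and an admissible start such that every run of order $\nu$, radius $\beta n^\tau$ and safeguard $\zeta_*$ needs more than*
$$n^{\tau\gamma_\nu-\epsilon}\quad(\zeta_*<\infty),\qquad n^{\tau\gamma_\nu/2-\epsilon}\quad(\zeta_*=\infty)$$
*iterations to halve the gap.* #

Theorem 5.3 also allows $\tau$ to grow with $n$. Since $\gamma_\nu\ge2/3$, the choice $\epsilon=1/12$ gives the following.

**Theorem 7.2:** *For every $\nu\ge1$ there is $c>0$ with the following property. Let $n$ be large, $\sqrt n\le R\le\exp(c\sqrt n)$ and $\zeta_*\in[1,\infty]$. Then there are a monotone (LCP) of dimension $n$ and an admissible start from which every run of order $\nu$, radius $R$ and safeguard $\zeta_*$ needs more than $R^{1/4}$ iterations to halve the gap. For $R=\exp(c\sqrt n)$ this is $\exp(c\sqrt n/4)$.* #

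**Remarks:**

i) The initial products in these problems differ by a factor of at most $3R^3$. Methods that follow a suitable sequence of targets, such as Mizuno's [11], depend only logarithmically on this ratio. The lower bounds therefore come from the fixed-order arcs and the small parameter $\mu$ that a large radius permits. No choice of admissible step lengths avoids them.

ii) For odd orders and a constant safeguard $\zeta_*\ge5$, Theorem 7.1 and (1.1) determine the worst-case exponent $\tau(\nu+1)/\nu$. For even orders, and for the algorithm without safeguard, they determine it only up to a constant factor.

iii) The order is fixed throughout, the data are real, and the constants are large. We have not proved a bound $\exp(\Omega(n))$. Centered starts for even orders, and for the algorithm without safeguard, are also not covered.
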